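# Strategic Publishers under Top-k Retrieval: An Isoperimetric Barrier to Stability in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative AI (GenAI) search systems usually compose an answer from the $k$ highest-scoring of $n$ documents. Dekel, Madmon, Tennenholtz and Kurland (2026) model the resulting competition among publishers for citations. They prove stability for linear attribution with $k=n$, exhibit cycles for $k<n$, and report simulations in which convergence becomes more frequent as $k$ grows. This leaves open whether top-$k$ retrieval is stable on typical corpora, perhaps with a better retriever. We study this question in their centroid model, with independent uniform initial documents in $[0,1]^p$.

First, fix $k<n$, a Lipschitz anonymous attribution function of the distances to the response that strictly favors closer documents, and a sufficiently large editing cost. Then the probability that a pure Nash equilibrium exists is exponentially small in $p$. This holds for every continuous retrieval score whose local maxima have distinct values.

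Second, we determine the asymptotic probability under nearest-neighbor retrieval, for linear and softmax attribution at any fixed cost, when $n\to\infty$ and $p\gg\log^3 n$. If also $k/n\to\theta\in(0,1)$ and $p=o(n^2)$, the probability is $e^{-\Theta(\sqrt p)}$, and it decays fastest when about 27% of the corpus is retrieved. No score of the above kind improves this exponent by more than a constant factor.

Third, under nearest-neighbor retrieval and linear attribution, we find the optimal order of approximation at which pure equilibria are guaranteed.

## 1 Introduction

A GenAI search system retrieves a few documents, writes a response from them, and cites sources. Publishers who want citations can edit their documents, and each edit may change both what is retrieved and what is written. A platform would like this process to settle.

Dekel et al. (2026) formalize it as a game in an embedding space. The response interpolates between a fixed point and the centroid of the $k$ documents nearest to the question. Publishers earn attribution by being close to the response, and they pay for departing from their initial documents. When $k=n$, linear attribution yields a potential game. When $k<n$, better-response dynamics can cycle under both linear and softmax attribution.

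Those cycles occur in specially constructed games, and a game with a cycle may still have an equilibrium. Moreover, in the simulations of Dekel et al., with five publishers in two dimensions, convergence becomes more frequent as $k$ increases. One might therefore hope to extend their positive result to $k<n$ on *most* corpora, by enlarging the context or by changing the retriever. We bound how far such an extension can go, using the distribution of initial documents from their simulations.

The obstruction is geometric. In high dimension, a retrieved document pulls the response toward itself, so a place in the context is worth an almost deterministic prize $J$. With cost factor $\lambda$, a publisher will move a distance of about $\sqrt{J/\lambda}$ to win it. An equilibrium therefore needs an empty band of that width around the region of retrieved documents. The retriever chooses the shape of this region, but isoperimetry bounds the volume of the band from below for every shape.

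Our contributions are as follows.

- **An impossibility result.** For fixed $k<n$, responsive attribution (Definition 2) and a sufficiently large cost factor, an equilibrium exists with probability $e^{-\Omega(p)}$. The bound is uniform over all regular scoring functions (Definition 1).

- **A limit law.** For linear and softmax attribution with $n\to\infty$ and $p\gg\log^3n$, we bound the equilibrium probability for all regular scoring functions and determine it for nearest-neighbor retrieval. It is not monotone in $k$. For example, with $p\approx\sqrt n$ it tends to $1$ at $k=1$ and to $0$ at $k=\lfloor n/2\rfloor$.

- **A tight approximation bound.** Under nearest-neighbor retrieval and linear attribution with slope $m$ and retrieval weight $\alpha$, every game has a $(3\alpha m/k)$-equilibrium. On the unstable side of the limit law, a random game has no $(\alpha m/(18k))$-equilibrium with high probability.

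## 2 Related Work

**Stability in Search and GenAI Ecosystems.** The closest work is Dekel et al. (2026). For argmax attribution, they construct games without a pure equilibrium. For linear and softmax attribution, their negative results concern potentials and cycles. We rule out equilibria themselves, on typical instances and for general retrievers.

Their model extends the ranking games of Madmon et al. (2025a,b), in which the reference point is a fixed query. Reinman et al. (2026) give games without equilibria under diversified ranking. Zhang, Wang and Li (2026) study competition for citations with the retrieved set held fixed.

**Contests and Random Games.** It is classical that all-pay competition obstructs pure equilibria (Baye, Kovenock and de Vries 1996; Siegel 2009), although they can exist with a continuum of contestants (Liu, Garg and Borgs 2022). We show that such a contest arises here even when attribution is a smooth function of the distances. The probability of a pure equilibrium has long been studied for independent random payoffs (Dresher 1970). Our approximate existence proof follows the pattern of convexifying and then rounding (Starr 1969; Azrieli and Shmaya 2013).

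**Isoperimetry and Manipulation.** Fawzi, Fawzi and Fawzi (2018) and Shafahi et al. (2019) use isoperimetry to show that arbitrary classifiers have adversarial examples. We borrow that idea. In our setting, the decision boundary depends on the other players' actions, and the perturbation size is determined by incentives.

## 3 Preliminaries

**Equilibria and Dynamics.** An *$\epsilon$-better response* is a unilateral deviation that raises the deviator's utility by more than $\epsilon$. A profile that admits none is an *$\epsilon$-pure Nash equilibrium* ($\epsilon$-PNE), and a PNE is a $0$-PNE. An *$\epsilon$-better-response dynamics* applies such deviations in any order, and it *converges* if it reaches an $\epsilon$-PNE.

A game with compact convex action sets and continuous utilities, each concave in the player's own action, has a PNE (Rosen 1965).

**Geometry.** Let $\mathcal V=[0,1]^p$, with center $\mathbf c$. We use the normalized inner product $\langle v,v'\rangle=\frac1p\sum_l v_lv'_l$ and its norm $\|\cdot\|$, so $\mathcal V$ has diameter $1$.

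Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $I(\theta)=\varphi(\Phi^{-1}(\theta))$. Then $I(\theta)=I(1-\theta)$, and $I(\theta)\sim\theta\sqrt{2\log(1/\theta)}$ as $\theta\to0$.

**Theorem 1 (Borell 1975; Sudakov and Tsirelson 1978).** *Let $\mu$ be the uniform distribution on a subcube of $\mathcal V$, and let $A$ be a closed subset of that subcube. The set of points within distance $h$ of $A$ has $\mu$-measure at least*
$$\Phi\big(\Phi^{-1}(\mu(A))+\sqrt{2\pi p}\,h\big).$$

This is the Gaussian isoperimetric inequality, transported by the coordinatewise map $\Phi$, which is $(2\pi)^{-1/2}$-Lipschitz.

## 4 The Model

Each of $n$ publishers has an initial document $a_i\in\mathcal V$ and publishes a document $x_i\in\mathcal V$. The user's question is $x^*\in\mathcal V$, and the platform's belief is $z\in\mathcal V$.

A **scoring function** $s:\mathcal V\to\mathbb R$ ranks the documents, with ties broken by index. The **context** $S(x)$ consists of the top $k$ publishers, where $1\le k<n$. We call its members *insiders* and the others *outsiders*. With retrieval weight $\alpha\in(0,1]$, the response and the utilities are
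$$y(x)=\frac\alpha k\sum_{j\in S(x)}x_j+(1-\alpha)z,\qquad u_i(x)=r_i(x)-\lambda\|x_i-a_i\|^2 .$$
The attribution vector $r(x)\in\Delta_n$ is a function of the distances $d_l=\|x_l-y(x)\|^2$. The **linear** and **softmax** functions are
$$r_i=\frac1n+m\Big(\frac1{n-1}\sum_{l\ne i}d_l-d_i\Big),\qquad r_i=\frac{e^{-\beta d_i}}{\sum_l e^{-\beta d_l}},$$
where $0<m\le 1/n$ and $\beta>0$. For the linear function we write $\beta=nm$.

Dekel et al. use **nearest-neighbor retrieval**, $s(v)=-\|v-x^*\|^2$. Our impossibility results allow a much larger class.

**Definition 1.** A scoring function is **regular** if it is continuous and takes distinct values at distinct local maximizers.

A regular score need not be smooth or concave, and it may depend on $x^*$ and $z$ in any way. The second condition excludes, for example, a constant score, which fixes the context in advance.

In a **random game**, $x^*$, $z$ and $s$ are fixed first. The initial documents are then drawn independently and uniformly from $\mathcal V$. Let $P$ be the probability that the game has a PNE.

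## 5 Stability under Top-k Retrieval

All proofs are in Appendix B. They rest on the lemmas of Appendix A.

### 5.1 General Attribution Functions

**Definition 2.** An attribution function is **responsive** if $r(x)=\psi(d_1,\dots,d_n)$, where $\psi:[0,1]^n\to\Delta_n$ is Lipschitz, commutes with permutations of the publishers, and satisfies $\psi_i(d)>\psi_j(d)$ whenever $d_i<d_j$.

The linear and softmax functions are responsive. So is every proportional function with a positive, smooth and strictly decreasing activation.

**Theorem 2.** *Fix $n$, $k<n$, $\alpha$ and a responsive attribution function. For every sufficiently large $\lambda$ there is $c_0>0$ such that*
$$P\le 7n^2e^{-c_0p}$$
*for all $p$, $x^*$, $z$ and all regular scoring functions.*

Large costs would ordinarily favor stability. If $k=n$ and $\psi$ is twice continuously differentiable, they make every utility concave in its owner's action, so $P=1$. Theorem 2 shows that dropping a single document reverses this conclusion in high dimension.

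### 5.2 The Linear and Softmax Functions

We next allow any cost factor and study the dependence on $k$.

**Definition 3.** In the **large-corpus regime**, attribution is linear or softmax, the parameters $\alpha,\beta,\lambda>0$ are fixed, $n\to\infty$, and $p/\log^3n\to\infty$. The remaining data $k,x^*,z,s$ may vary with $n$. The regime is **proportional** if, in addition, $k/n\to\theta\in(0,1)$ and $p=o(n^2)$.

Define the **retrieval prize** and the **contention index** by
$$J=\begin{cases}\dfrac{\alpha\beta}{6nk}&\text{(linear)},\\[2mm] \dfrac{e^{\alpha\beta/(6k)}-1}{n}&\text{(softmax)},\end{cases}\qquad\quad \Lambda=n\,I(k/n)\sqrt{\frac{pJ}{\lambda}}. \tag{1}$$
For the linear function,
$$\Lambda=\sqrt{\frac{\alpha\beta p}{6\lambda}}\cdot\frac{I(k/n)}{\sqrt{k/n}}. \tag{2}$$
For softmax, (2) holds up to a bounded factor that tends to $1$ as $k\to\infty$.

**Theorem 3.** *In the large-corpus regime, with any regular scoring functions,*
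$$P\le e^{-\sqrt{2\pi}\,\Lambda}+o(1).$$
*In the proportional regime, $P\le e^{-(\sqrt{2\pi}-o(1))\Lambda}$.*

Nearest-neighbor retrieval attains a law of the same form. Put
$$\kappa=60\,\frac{1+12\|x^*-\mathbf c\|^2}{1+60\|x^*-\mathbf c\|^2}\in[15,60].$$
For a uniformly drawn question, $\kappa\to20$ in probability.

**Theorem 4.** *In the large-corpus regime with nearest-neighbor retrieval,*
$$P=e^{-\sqrt\kappa\,\Lambda}+o(1).$$
*In the proportional regime, $P=e^{-(\sqrt\kappa+o(1))\Lambda}$.*

Thus, in the proportional regime, redesigning the score can reduce the exponent by at most the factor $\sqrt{\kappa/(2\pi)}$. For a typical question, this factor is about $1.78$.

**Corollary 1.** *Consider the large-corpus regime with nearest-neighbor retrieval.*

1. *For $k\le n/2$, we have $P\to1$ if $pk\log(n/k)/n\to0$, and $P\to0$ if this quantity tends to infinity.*
2. *In the proportional regime, the limit of $-\log P/\sqrt{\kappa p}$ is strictly increasing in $\theta$ up to $\theta^*\approx0.27$, and strictly decreasing afterwards.*

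Hence a larger context can make equilibria much rarer. The constant $\theta^*$ is the one in Kelley's (1939) "27% rule" for test design, which maximizes the same function.

These asymptotic statements do not conflict with the simulations of Dekel et al. At $k/n=0.2,0.4,0.6,0.8$, the last factor in (2) is about $0.63,0.61,0.50,0.31$. On the grid available with five publishers, the formula is monotone too.

### 5.3 Approximate Equilibria and Learning Dynamics

The same index governs convergence when publishers ignore small gains.

**Theorem 5.** *Consider the large-corpus regime with nearest-neighbor retrieval, and fix $\gamma>0$. The following hold with probability tending to $1$.*

1. *If $\Lambda\to0$, every $\gamma J$-better-response dynamics started at the initial documents converges within $O(n)$ steps.*
2. *If $\Lambda\to\infty$, there is no $(J/3)$-PNE. Hence no $\epsilon$-better-response dynamics with $\epsilon\le J/3$ converges, from any start or in any order.*

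For linear attribution, $J/3=\alpha m/(18k)$. The next theorem shows that even a worst-case corpus cannot increase this tolerance by more than a constant factor.

**Theorem 6.** *Every game with nearest-neighbor retrieval and linear attribution has a $(3\alpha m/k)$-PNE. This holds for all $n$, $k$, $p$ and initial documents, and with individual cost factors $\lambda_i>0$.*

### 5.4 Mechanism Design

Publishers contend because one of them can enter the context only by displacing another. Letting the context size float removes this conflict.

Let $R_\theta$ be the $\theta$-quantile of $\|a_1-x^*\|$. Under **radius retrieval**, the context is $\{i:\|x_i-x^*\|\le R_\theta\}$. The response gives weight $\alpha$ to the centroid of this context and weight $1-\alpha$ to $z$. It equals $z$ if the context is empty.

**Observation 1.** *Consider the proportional regime with radius retrieval, and fix $\gamma>0$. With probability tending to $1$, every $\gamma J$-better-response dynamics started at the initial documents converges within $O(n)$ steps, and its context has size $(1+o(1))k$ throughout.*

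With the same parameters, top-$k$ nearest-neighbor retrieval has no $(J/3)$-PNE with probability tending to $1$.

## 6 Concluding Remarks

For uniform high-dimensional corpora, the instability of top-$k$ retrieval can be typical, and it can take the strong form that no equilibrium exists. In the regimes of Theorems 2 and 3 where equilibria vanish, no regular score restores them. In the proportional regime, a vanishing relative change in the context size restores approximate convergence.

Our probabilistic results use independent uniform documents, centroid generation, and scores that evaluate one document at a time. Listwise re-rankers and corpora of low intrinsic dimension remain open. So does the optimal constant in Theorem 3, which lies between $\sqrt{2\pi}$ and $\sqrt\kappa$.

## References

- Azrieli, Y.; and Shmaya, E. 2013. Lipschitz games. *Mathematics of Operations Research* 38.
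- Baye, M.; Kovenock, D.; and de Vries, C. 1996. The all-pay auction with complete information. *Economic Theory* 8.
- Borell, C. 1975. The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae* 30.
- Dekel, S.; Madmon, O.; Tennenholtz, M.; and Kurland, O. 2026. Learning dynamics of strategic publishers in generative AI ecosystems. arXiv:2607.25514.
- Dresher, M. 1970. Probability of a pure equilibrium point in n-person games. *Journal of Combinatorial Theory* 8.
- Fawzi, A.; Fawzi, H.; and Fawzi, O. 2018. Adversarial vulnerability for any classifier. *NeurIPS*.
- Kelley, T. 1939. The selection of upper and lower groups for the validation of test items. *Journal of Educational Psychology* 30.
- Liu, L.; Garg, N.; and Borgs, C. 2022. Strategic ranking. *AISTATS*.
- Madmon, O.; Pipano, I.; Reinman, I.; and Tennenholtz, M. 2025a. On the convergence of no-regret dynamics in information retrieval games with proportional ranking functions. arXiv:2405.11517.
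- Madmon, O.; Pipano, I.; Reinman, I.; and Tennenholtz, M. 2025b. The search for stability: Learning dynamics of strategic publishers with initial documents. arXiv:2305.16695.
- Reinman, I.; Madmon, O.; Tennenholtz, M.; and Kurland, O. 2026. Stability in competitive search with results diversification. arXiv:2606.10053.
- Richter, W. 1957. Local limit theorems for large deviations. *Theory of Probability and Its Applications* 2.
- Rosen, J. 1965. Existence and uniqueness of equilibrium points for concave n-person games. *Econometrica* 33.
- Shafahi, A.; Huang, W. R.; Studer, C.; Feizi, S.; and Goldstein, T. 2019. Are adversarial examples inevitable? *ICLR*.
- Siegel, R. 2009. All-pay contests. *Econometrica* 77.
- Starr, R. 1969. Quasi-equilibria in markets with non-convex preferences. *Econometrica* 37.
- Sudakov, V.; and Tsirelson, B. 1978. Extremal properties of half-spaces for spherically invariant measures. *Journal of Soviet Mathematics* 9.
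- Zhang, L.; Wang, J.; and Li, B. 2026. Who gets cited? A game-theoretic approach to generative engine optimization. arXiv:2612.00972.

## A Additional Results on Contests and Spacings

### A.1 Reduction to a Contest

A deviation by publisher $i$ does not change the order of the other publishers. It therefore either preserves the context or exchanges $i$ with one other publisher. In both cases, the response moves by at most $\alpha/k$.

Given $J>0$, points $b_i\in\mathcal V$ and $K\ge2$, put
$$g=\sqrt{J/\lambda},\qquad \mathcal B=\{x:\|x_i-b_i\|\le Kg\text{ for all }i\},$$
$$w_i(x)=J\,\mathbb 1_{i\in S(x)}-\lambda\|x_i-b_i\|^2.$$
We write $\Delta u_i$ and $\Delta w_i$ for the changes caused by a deviation of $i$.

**Definition 4.** For $0<\xi\le10^{-3}$, the game is a **$\xi$-contest** if the following hold for every $i$.

- **(C1)** If $\|v-b_i\|>Kg$ and $\|v'-b_i\|\le\|a_i-b_i\|+g$, then $u_i(v,x_{-i})<u_i(v',x_{-i})-J$ for all $x_{-i}$.
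- **(C2)** If $i$ deviates from $x\in\mathcal B$ to $x'\in\mathcal B$, then $|\Delta u_i-\Delta w_i|\le\xi^2J$.
- **(C3)** If also $S(x)=S(x')$, then $|\Delta u_i-\Delta w_i|\le\xi\lambda g\|x_i'-x_i\|$.

By (C1), the initial profile and every $J$-PNE lie in $\mathcal B$. A superscript $S$ will denote a quantity computed with the context frozen at the $k$-element set $S$.

**Lemma 1.** *Fix $\xi$. In each of the following cases, there are constants $K$ and $\eta>0$ such that the game is a $\xi$-contest with probability at least $1-4n^2e^{-8\eta^2p}$.*

*(a) The parameters $n,k,\alpha$ and a responsive attribution function are fixed, and $\lambda$ is sufficiently large. Here $b_i=a_i$, and $J\in[J_0,1]$ is deterministic, for a constant $J_0>0$.*

*(b) Attribution is linear or softmax, $\alpha,\beta,\lambda$ are fixed, and $n$ is sufficiently large. Here $J$ is given by (1), and*
$$b_i=a_i+\frac{\beta}{\lambda n}(y_0-a_i),\qquad y_0=\alpha\mathbf c+(1-\alpha)z .$$
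*On the same event, every frozen game has a PNE with $\|x_i-b_i\|\le\xi g$ for all $i$.*

*The constants and the required size of $\lambda$ or $n$ depend only on $\xi$ and the fixed data.*

*Proof.* By Hoeffding's inequality, with the stated probability, all $i,l$ satisfy
$$\big|\langle a_i-\mathbf c,a_l-\mathbf c\rangle-\tfrac1{12}\mathbb 1_{i=l}\big|\le\eta,\qquad |\langle a_i-\mathbf c,z-\mathbf c\rangle|\le\eta. \tag{3}$$
Suppose that $\eta\le\zeta\le1$ and $\max_i\|x_i-a_i\|=O(\zeta)$. Then (3) holds for $x$ with error $O(\zeta)$. Expanding the squares gives
$$\|y^S-y_0\|^2=\frac{\alpha^2}{12k}+O(\zeta),\qquad d_l^S=D-\frac{\alpha}{6k}\mathbb 1_{l\in S}+O(\zeta), \tag{4}$$
where $D=\frac1{12}+\frac{\alpha^2}{12k}+(1-\alpha)^2\|z-\mathbf c\|^2$.

**Case (a).** Evaluate $\psi$ at a vector with $k$ entries $D-\alpha/(6k)$ and $n-k$ entries $D$. Let $J$ be the difference between the two resulting attribution values. Responsiveness, and compactness of the range $[0,1/4]$ of $\|z-\mathbf c\|^2$, give $J\ge J_0>0$.

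Since $r_i\in[0,1]$, (C1) holds with $K=\max\{2,\sqrt{3/J_0}\}$. On $\mathcal B$, (4) holds with $\zeta=\eta+\lambda^{-1/2}$. As $\psi$ is Lipschitz, this gives (C2) for small $\eta$ and large $\lambda$.

If the context is unchanged, then $|\Delta u_i-\Delta w_i|=|\Delta r_i|=O(\|x_i'-x_i\|)$. Since $\lambda g\ge\sqrt{\lambda J_0}$, (C3) holds for large $\lambda$.

**Case (b).** Here $g=\Theta((nk)^{-1/2})$, so $1/n=O(g)$ and $g=O(n^{-1/2})$. In particular, $\|a_i-b_i\|+g\le K_0g$ for a constant $K_0$.

*Localization.* For both attribution functions, the absolute values of all first and second partial derivatives of $r_i$ with respect to the distances sum to $O(1/n)$. A move from $v'$ to $v$ changes each distance by at most $2(\|v-v'\|+1/k)$. It therefore changes $r_i$ by $O(g\|v-v'\|+g^2)$.

If $\|v'-b_i\|\le K_0g$ and $\|v-b_i\|=tg$ with $t\ge K_0$, then for a constant $C$,
$$u_i(v,x_{-i})-u_i(v',x_{-i})\le g^2\big[C(t+K_0+1)-\lambda(t-K_0)^2+4\lambda K_0^2\big].$$
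This proves (C1) for a large constant $K$. The same argument applies to the frozen games. From now on, let $x\in\mathcal B$ and $\zeta=\eta+n^{-1/2}$.

*Moves within a context.* The gradients with respect to $x_i$ are
$$\nabla r_i^S=2m\Big[y^S-x_i+\frac\alpha k\mathbb 1_{i\in S}\Big(x_i-\frac1{n-1}\sum_{l\ne i}x_l\Big)\Big]\qquad\text{(linear)},$$
$$\nabla r_i^S=2\beta r_i^S\Big[(1-r_i^S)(y^S-x_i)+\frac\alpha k\mathbb 1_{i\in S}\Big(x_i-\sum_l r_l^Sx_l\Big)\Big]\qquad\text{(softmax)}.$$
For softmax, (4) and $k(e^{\alpha\beta/(6k)}-1)=O(1)$ give
$$n\,r_l^S=e^{\frac{\alpha\beta}{6k}\mathbb 1_{l\in S}}\,(1+O(\zeta)). \tag{5}$$
In both cases, $\nabla r_i^S$ therefore differs from $\frac{2\beta}n(y_0-a_i)=2\lambda(b_i-a_i)$ by a vector of norm $O\big((k^{-1/2}+\sqrt\zeta)/n\big)=O(g\sqrt\zeta)$. Thus
$$\nabla u_i^S=2\lambda(b_i-x_i)+O(g\sqrt\zeta). \tag{6}$$
Integrating along the segment from $x_i$ to $x_i'$ gives (C3) when $\zeta$ is small.

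*Exchanges.* Let $S'$ arise from $S$ by replacing $j\in S$ with $i\notin S$. Up to a term that does not depend on $l$, the difference $d_l^{S'}-d_l^S$ equals
$$\delta_l=-\frac{2\alpha}k\langle x_l-\mathbf c,x_i-x_j\rangle=\frac{\alpha}{6k}(\mathbb 1_{l=j}-\mathbb 1_{l=i})+O(\zeta/k). \tag{7}$$
Both attribution functions ignore a common shift of the distances. For the linear function, (7) directly gives $r_i^{S'}-r_i^S=J(1+O(\zeta))$. For softmax,
$$\frac{r_i^{S'}}{r_i^S}=\frac{e^{-\beta\delta_i}}{\sum_l r_l^Se^{-\beta\delta_l}}=e^{\alpha\beta/(6k)}+O(\zeta/k),$$
and (5) gives the same conclusion.

Every deviation within $\mathcal B$ consists of a move with the context frozen, followed by at most one exchange. Hence $|\Delta u_i-\Delta w_i|=O(J\sqrt\zeta)$, which gives (C2).

*Frozen games.* The Hessian of $r_i^S$ in $x_i$ has norm $O(1/n)$, so $u_i^S$ is concave in $x_i$ for large $n$. A PNE therefore exists, and it lies in $\mathcal B$ by localization. Optimality in the feasible direction $b_i-x_i$, together with (6), gives $\|x_i-b_i\|=O(g\sqrt\zeta)\le\xi g$. ∎

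### A.2 Equilibria Require an Empty Band

In both cases of Lemma 1, we may assume that $g\le1$ and that the $b_i$ are independent and uniform on a subcube of $\mathcal V$ with side at least $0.9$. Let $\mu$ be their law.

Call $v\in\mathcal V$ a **peak** if it maximizes $s$ among the points of $\mathcal V$ within distance $4\xi g$ of $v$.

**Lemma 2.** *Let $s$ be regular. Outside an event of probability at most $ne^{-p/2}$, every PNE $x$ of a $\xi$-contest has the following properties, where $t=\min_{i\in S(x)}s(x_i)$.*

1. *For every $i$, $\|x_i-b_i\|\le\xi g$, and $x_i$ is not a peak.*
2. *For every outsider $j$, $s\le t$ at all points of $\mathcal V$ within distance $(1-\xi)g$ of $b_j$.*

*Proof.* Two peaks within distance $4\xi g$ have the same score, so they coincide by regularity. Hence the balls in $\mathbb R^p$ of radius $h=2\xi g\le0.002$ around the peaks are disjoint. They lie in the $h$-neighborhood of $\mathcal V$. Writing $\operatorname{dist}_2$ for unnormalized Euclidean distance, the volume of that neighborhood is at most
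$$e^{hp}\int_{\mathbb R^p}e^{-\operatorname{dist}_2(v,\mathcal V)^2/h}\,dv=e^{hp}\big(1+\sqrt{\pi h}\big)^p\le e^{0.082p}.$$
So $b_i$ lies within $\xi g$ of a peak with probability at most $2^{-p}e^{0.082p}/0.9^p\le e^{-p/2}$. Assume that this happens for no $i$.

Let $x$ be a PNE, so that $x\in\mathcal B$, and let $j$ be an outsider. Moving to $b_j$ gives $\Delta w_j\ge\lambda\|x_j-b_j\|^2$. By (C2), $\|x_j-b_j\|\le\xi g$.

Suppose that $s(v)>t$ and $\|v-b_j\|\le(1-\xi)g$. Moving to $v$ puts $j$ in the context, so $\Delta w_j\ge(2\xi-\xi^2)J>\xi^2J$. By (C2), this move is profitable, a contradiction. This proves part 2.

If $s(x_j)=t$, part 2 would make $x_j$ a peak. Hence every outsider scores strictly below $t$. By continuity, an insider $i$ can move a small fraction $\varepsilon$ of the way to $b_i$ without changing the context. Then (C3) gives
$$(2\varepsilon-\varepsilon^2)\|x_i-b_i\|^2\le\xi g\,\varepsilon\|x_i-b_i\|.$$
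Thus $\|x_i-b_i\|\le\xi g$ for insiders as well, and so no $x_i$ is a peak. ∎

Let $Z_{(1)}<\dots<Z_{(n)}$ be the order statistics of independent standard normal variables $Z_1,\dots,Z_n$.

**Lemma 3.** *In either case of Lemma 1, every regular $s$ satisfies*
$$P\le\Pr\big[Z_{(k+1)}-Z_{(k)}>T\big]+ne^{-p/2}+4n^2e^{-8\eta^2p},\qquad T=(1-6\xi)\sqrt{2\pi p}\,g .$$

*Proof.* For $b$ in the subcube, define
$$\tau(b)=\max\{s(v):v\in\mathcal V,\ \|v-b\|\le5\xi g\}.$$
This function is upper semicontinuous. For a $k$-element set $S$, let $A_S$ be the closed set $\{b:\tau(b)\ge\min_{i\in S}\tau(b_i)\}$.

Outside the exceptional events of Lemmas 1 and 2, suppose that $x$ is a PNE with context $S$. Part 1 of Lemma 2 gives $\tau(b_i)>s(x_i)\ge t$ for $i\in S$. So every point of $A_S$ is within $5\xi g$ of a point that scores above $t$. By part 2, every $b_j$ with $j\notin S$ is at distance more than $(1-6\xi)g$ from $A_S$.

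For a fixed $S$, condition on $(b_i)_{i\in S}$. By Theorem 1, this last event has conditional probability at most
$$\Big(1-\Phi\big(\Phi^{-1}(\mu(A_S))+T\big)\Big)^{n-k}.$$
We have $\mu(A_S)=\max_{i\in S}U_i$, where $U_i=\mu\{\tau\ge\tau(b_i)\}$. The $U_i$ are independent and satisfy $\Pr[U_i\le u]\le u$. Therefore $\Phi^{-1}(\mu(A_S))$ stochastically dominates $\max_{i\le k}Z_i$. Summing over $S$ gives the bound
$$\binom nk\,\mathbb E\Big[\big(1-\Phi(\max_{i\le k}Z_i+T)\big)^{n-k}\Big]=\Pr\big[Z_{(k+1)}-Z_{(k)}>T\big].\qquad∎$$

### A.3 Spacings

**Lemma 4.** *Let $V_1,\dots,V_n$ be independent with a common density $f=f_n$. Suppose that, for some $L=L_n\ge2\sqrt{\log n}$, we have $f/\varphi\to1$ uniformly on $[-L,L]$ and $\Pr[|V_1|>L]=o(1/n)$. Put*
$$Y=n\,I(k/n)\,\big(V_{(k+1)}-V_{(k)}\big).$$

1. *For any sequence $1\le k<n$, $\ \sup_{t\ge0}|\Pr[Y>t]-e^{-t}|\to0$.*
2. *If $k/n\to\theta\in(0,1)$, $t\to\infty$ and $t=o(n)$, then $\log\Pr[Y>t]\sim-t$.*

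*Proof.* By symmetry, assume $k\le n/2$. Let $F$ be the distribution function, $U_{(j)}=F(V_{(j)})$ and $\ell(u)=I(u)/u$. The variable
$$E=k\log\frac{U_{(k+1)}}{U_{(k)}}=k\int_{V_{(k)}}^{V_{(k+1)}}\frac{f(v)}{F(v)}\,dv$$
is exactly standard exponential, since $(U_{(k)}/U_{(k+1)})^k$ is uniform.

On $[-L,L]$ we have $F=(1+o(1))\Phi+o(1/n)$. With probability tending to $1$, the interval of integration lies in $[-L,L]$. Also, $1/(nU_{(k)})$ is bounded in probability. Hence, uniformly on that interval, the ratio of $f(v)/F(v)$ to $\ell(\Phi(v))$ tends to $1$ in probability.

Passing to subsequences, we may assume that $k\to\infty$ or that $k$ is bounded. In the first case, $n\Phi(v)/k\to1$ in probability. In the second, its logarithm is bounded in probability and $k/n\to0$.

The function $\ell$ is continuous and positive on $(0,1)$, and $\ell(u)\sim\sqrt{2\log(1/u)}$ at zero. So in both cases $\ell(\Phi(v))/\ell(k/n)\to1$ in probability. Thus $Y/E\to1$ in probability, which proves part 1.

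For part 2, fix $\delta>0$. Outside an event of probability $e^{-\Omega(n)}$, both $U_{(k)}$ and $U_{(k+1)}$ are close enough to $\theta$ that $|Y/E-1|\le\delta$. This exceptional probability is negligible because $t=o(n)$. Let $\delta\to0$. ∎

The next lemma is a local limit theorem of Richter's (1957) type. We prove it because uniformity in $q$ is needed.

**Lemma 5.** *Let $q\in[-1,2]^p$, let $a$ be uniform on $\mathcal V$, and put $W=p\|a-q\|^2$. Its mean and variance are*
$$\bar W=p\big(\tfrac1{12}+\|q-\mathbf c\|^2\big),\qquad\sigma^2=p\big(\tfrac1{180}+\tfrac13\|q-\mathbf c\|^2\big).$$
*If $n\to\infty$ and $p/\log^3n\to\infty$, then $(W-\bar W)/\sigma$ satisfies the hypotheses of Lemma 4, uniformly in $q$, with $L=O(\sqrt{\log n})$.*

*Proof.* The moments follow by direct integration. The variable $W$ is a sum of $p$ independent terms in $[0,4]$. Hoeffding's inequality gives the tail condition with $L=C\sqrt{\log n}=o(p^{1/6})$.

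Let $M(h)=\log\mathbb Ee^{hW}$, and tilt the law by $e^{hW-M(h)}$ for $|h|\le1$. The summands remain independent, and their variances are bounded below by compactness. Hence $M''=\Theta(p)$ and $M'''=O(p)$.

For $|u|\le L$, choose $h$ with $M'(h)=\bar W+u\sigma$. Taylor expansion gives $h=O(|u|/\sqrt p)$ and
$$M(h)-hM'(h)=-u^2/2+O(|u|^3/\sqrt p),\qquad M''(h)\sim\sigma^2.$$
The density of $W$ at $M'(h)$ is $e^{M(h)-hM'(h)}$ times the tilted density at its mean. It remains to show that the latter is $(1+o(1))(2\pi M''(h))^{-1/2}$.

The characteristic function of each tilted summand is $O(|t|^{-1/2})$ by van der Corput's lemma. For suitable constants $c_1,\delta>0$, its modulus is at most $e^{-c_1t^2}$ for $|t|\le\delta$. For $|t|>\delta$, the modulus is at most $1-c_1$, by absolute continuity, compactness of the parameter range, and the decay just stated.

In the Fourier inversion formula, the range $|t|>p^{-2/5}$ therefore contributes $o(p^{-1/2})$. On $|t|\le p^{-2/5}$, the centered characteristic function of $W$ equals $(1+o(1))e^{-M''(h)t^2/2}$. Integration gives the claim. ∎

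## B Omitted Proofs

**Proof of Theorem 2.** Apply Lemma 3 in case (a), with $\xi=10^{-3}$. Then $T^2\ge\pi pJ_0/\lambda$. A spacing larger than $T$ forces some $|Z_i|>T/2$, which has probability at most $2ne^{-T^2/8}$. Adding the three terms proves the theorem. ∎

**Proof of Theorem 3.** Apply Lemma 3 in case (b). We have $nI(k/n)T=(1-6\xi)\sqrt{2\pi}\Lambda$, and the two error terms are $e^{-\Omega(p)}$. Part 1 of Lemma 4, with $f=\varphi$, gives
$$P\le e^{-(1-6\xi)\sqrt{2\pi}\Lambda}+o(1).$$
The first claim follows because $e^{-(1-6\xi)t}\to e^{-t}$ uniformly in $t\ge0$ as $\xi\to0$.

In the proportional regime, $\Lambda=\Theta(\sqrt p)$, which is $o(n)$ and $o(p)$. The error terms are therefore negligible, and part 2 of Lemma 4 gives the second claim. ∎

**Proof of Theorem 4.** Put $\rho_i=\|b_i-x^*\|$ and $\Gamma=\rho_{(k+1)}-\rho_{(k)}$. We claim that, outside the exceptional events of Lemmas 1 and 2,
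$$\Gamma\ge(1+2\xi)g\ \Longrightarrow\ \text{a PNE exists}\ \Longrightarrow\ \Gamma\ge(1-2\xi)g. \tag{8}$$

For the second implication, let $x$ be a PNE and $R=\max_{i\in S(x)}\|x_i-x^*\|$. Since $x^*$ is a peak, $R>0$. Lemma 2 gives $\rho_i\le R+\xi g$ for insiders and $\rho_j\ge R+(1-\xi)g$ for outsiders.

For the first implication, let $S$ index the $k$ smallest $\rho_i$. Take the PNE $x$ of the game frozen at $S$ given by Lemma 1. Then $S(x)=S$, so deviations that preserve the context are unprofitable. Three kinds of deviation remain.

- An insider who leaves the context, staying within $\mathcal B$, has $\Delta w_i\le-(1-\xi^2)J$.
- An outsider who enters must reach distance at most $\rho_{(k)}+\xi g$ from $x^*$. She is then at least $(1+\xi)g$ from $b_j$, so $\Delta w_j\le-2\xi J$.
- A deviation out of $\mathcal B$ is worse than moving to $b_i$, by (C1).

By (C2), none of these is profitable. This proves (8).

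Now put $\vartheta=\beta/(\lambda n)$ and $q=(x^*-\vartheta y_0)/(1-\vartheta)$. Then $\rho_i=(1-\vartheta)\sqrt{W_i/p}$, where $W_i=p\|a_i-q\|^2$. Lemma 5 applies to $V_i=(W_i-\bar W)/\sigma$, and $4\bar W/\sigma^2=\kappa+o(1)$. Whenever $V_{(k)},V_{(k+1)}\in[-L,L]$, the mean value theorem gives
$$\Gamma=(1+o(1))\frac{V_{(k+1)}-V_{(k)}}{\sqrt{\kappa p}},\qquad\text{that is,}\qquad\frac\Gamma g=(1+o(1))\frac{Y}{\sqrt\kappa\,\Lambda}. \tag{9}$$
This condition fails with probability $o(1)$, and with probability $e^{-\Omega(n)}$ in the proportional regime. Combine (8), (9) and Lemma 4, and let $\xi\to0$ as in the previous proof. ∎

**Proof of Corollary 1.** For $k\le n/2$, (2) gives $\Lambda^2=\Theta(pk\log(n/k)/n)$. Part 1 follows from Theorem 4.

For part 2, the limit is a positive constant times $I(\theta)/\sqrt\theta$. Write $\theta=\Phi(u)$. The derivative of $\log(\varphi(u)^2/\Phi(u))$ is $-2u-\varphi(u)/\Phi(u)$. This is strictly decreasing, by the standard bound $(\varphi/\Phi)'>-1$. It vanishes at $u\approx-0.612$, where $\Phi(u)\approx0.27$. ∎

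**Proof of Theorem 5.** Choose $\xi$ with $\xi^2\le\gamma/2$, and work on the event of Lemma 1.

*Part 1.* By (9), $\Gamma>2Kg$ with probability tending to $1$. All profiles in $\mathcal B$ then have the same context, so on $\mathcal B$ the function $w_i$ depends only on $x_i$.

We show inductively that the dynamics stays in $\mathcal B$ with $w_i(x_i)\ge w_i(a_i)$ for all $i$. This inequality implies $\|x_i-b_i\|\le\|a_i-b_i\|+g$. By (C1), the next improving move stays in $\mathcal B$. By (C2), it raises the mover's $w_i$ by at least $\gamma J/2$, and the other $w_l$ are unchanged.

Since $w_i\in[-K^2J,J]$ on $\mathcal B$, each publisher moves at most $2(K^2+1)/\gamma$ times.

*Part 2.* By (9) and Lemma 5, with probability tending to $1$ we have $\Gamma\le0.1g$ and $\rho_i\ge1/4$ for all $i$. Suppose that $x$ is a $(J/3)$-PNE. Then $x\in\mathcal B$, and every deviation within $\mathcal B$ has $\Delta w_i\le0.36J$. Also $R=\max_{i\in S(x)}\|x_i-x^*\|>0$.

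For every publisher, put $\delta_i=\|x_i-b_i\|/g$. For an outsider $j$, put $e_j=\max\{\rho_j-R,0\}/g$. Her deviation to $b_j$ shows that $\delta_j\le0.6$.

If $e_j<1$, she can enter the context at a point of the segment $[b_j,x^*]$ whose distance from $b_j$ is arbitrarily close to $e_jg$. Hence $1-e_j^2+\delta_j^2\le0.36$. Whether or not $e_j<1$, we conclude that $e_j^2\ge0.64+\delta_j^2$. Every outsider therefore satisfies
$$\rho_j\ge R+0.8g,\qquad \|x_j-x^*\|\ge R+\Big(\sqrt{0.64+\delta_j^2}-\delta_j\Big)g\ge R+0.4g .$$

It follows that $\rho_{(k+1)}\ge R+0.8g$. Some insider $i$ has $\rho_i\ge\rho_{(k)}\ge R+0.7g$, so $\delta_i\ge0.7$. If she moves a distance $0.39g$ toward $b_i$, she remains in the context. This move has
$$\Delta w_i=(0.78\,\delta_i-0.39^2)J\ge0.39J,$$
a contradiction. ∎

**Proof of Theorem 6.** For $y\in\mathcal V$, let $\hat x_i(y)=(my+\lambda_ia_i)/(m+\lambda_i)$. If the response is held at $y$, publisher $i$'s utility from $v$ is $-(m+\lambda_i)\|v-\hat x_i(y)\|^2$ plus a term that does not depend on $v$.

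*A fractional context.* Let $\mathcal T(y)$ be the set of minimizers of $\sum_it_i\|\hat x_i(y)-x^*\|^2$ over $t\in[0,1]^n$ with $\sum_it_i=k$. The correspondence
$$y\mapsto\Big\{\frac\alpha k\sum_it_i\hat x_i(y)+(1-\alpha)z:\ t\in\mathcal T(y)\Big\}$$
has a closed graph and nonempty convex values in $\mathcal V$. By Kakutani's theorem, it has a fixed point $y^\circ$, with weights $t$. Put $x_i=\hat x_i(y^\circ)$.

*Rounding.* Call a $k$-element set $S$ admissible if $t_i>0$ on $S$ and $t_j<1$ off $S$. Such sets exist. By optimality of $t$, each of them consists of $k$ nearest documents, up to ties.

Choose an admissible $S$ that minimizes the norm of $e=\sum_{i\in S}x_i-\sum_it_ix_i$. Put $H=\sum_{i\in S}(1-t_i)=\sum_{j\notin S}t_j\le k$. If $H=0$, then $e=0$.

Otherwise, draw $i\in S$ with probability $(1-t_i)/H$ and $j\notin S$ with probability $t_j/H$. Exchanging them preserves admissibility, so $2\langle e,x_i-x_j\rangle\le\|x_i-x_j\|^2\le1$. Since $\mathbb E[x_i-x_j]=e/H$, we obtain $\|e\|^2\le k/2$. Hence
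$$\|y^S(x)-y^\circ\|^2\le\frac{\alpha^2}{2k}.$$

*Deviations.* Move the documents in $S$ a small fraction of the way to $x^*$, obtaining $\tilde x$. Either $S(\tilde x)=S$, or the documents in both sets all equal $x^*$. In each case, the response $\tilde y$ equals $y^S(\tilde x)$.

A deviation of $i$ to $v$ produces a response $y'$ with $\|y'-\tilde y\|\le\alpha/k$. Her gain is at most
$$(m+\lambda_i)\|\tilde x_i-\hat x_i(\tilde y)\|^2+2m\Big\langle y'-\tilde y,\ v-\frac1{n-1}\sum_{l\ne i}\tilde x_l\Big\rangle .$$
The second term is at most $2\alpha m/k$. As the perturbation vanishes, the first term tends to
$$\frac{m^2}{m+\lambda_i}\|y^S(x)-y^\circ\|^2\le\frac{\alpha m}{2k}.$$
A sufficiently small perturbation therefore gives a $(3\alpha m/k)$-PNE. ∎

**Proof of Observation 1.** Use $J$, $g$ and $b_i$ from Lemma 1(b). For any fixed $K$, profiles in $\mathcal B$ satisfy $\|x_i-a_i\|=O(g)$, and $g\sqrt p=O(\sqrt p/n)\to0$. By Lemma 5, the probability that $\|a_i-x^*\|$ is within $O(g)$ of $R_\theta$ tends to zero. So, with probability tending to $1$, every $x\in\mathcal B$ has $|S(x)|=(1+o(1))k$.

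A deviation from such a profile moves the response by at most $2/k$. The localization step of Lemma 1(b) therefore gives a constant $K$ for which (C1) holds whenever the opponents' documents come from a profile in $\mathcal B$. The gradient estimate (6) is unchanged.

Adding $i$ to a context $S$ moves the response by $\frac{\alpha}{|S|+1}\big(x_i-\frac1{|S|}\sum_{j\in S}x_j\big)$. Thus (7) becomes
$$\delta_l=-\frac{\alpha}{6k}\mathbb 1_{l=i}+O(\zeta/k)+o(1/k).$$
As before, entry is worth $J(1+O(\zeta)+o(1))$, so (C2) holds.

Under radius retrieval, $w_i$ depends only on $x_i$. The induction in part 1 of the proof of Theorem 5 now shows that the dynamics stays in $\mathcal B$ and ends within $O(n)$ steps. ∎
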